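# WHEN SAME-BATCH SECANT PAIRS MEET DEFLATION: LINEAR CONVERGENCE IN OVER-PARAMETERIZED LEARNING WITHOUT THE POLYAK–ŁOJASIEWICZ CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear rates for stochastic line-search and quasi-Newton methods rest on interpolation and the Polyak–Łojasiewicz (PŁ) inequality. The latter can fail as soon as a model has redundant neurons or surplus rank. We show that it can be dropped for all real-analytic losses. Along a flat direction, the same-batch gradient difference vanishes to first order on every sample, so it can be added to the problem as a further interpolation constraint. We prove that finitely many rounds of this construction always produce a locally PŁ problem. The resulting method, stochastic secant deflation (SSD), converges linearly near every interpolating solution, however singular. It uses one sample per iteration, evaluates only gradients, and stores a number of vectors that does not depend on the target accuracy. A state of four vectors suffices for over-parameterized matrix factorization. A nonmonotone test removes the need to know any problem constant. In contrast, we give analytic problems on which mini-batch SGD converges at best polynomially under every step-size rule.

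## 1 INTRODUCTION

Training a model with parameters $x\in\mathbb R^d$ amounts to solving

$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_{i\sim P}[f_i(x)],\tag{1}$$

where $f_i$ is the loss on sample $i$, and $P$ is either the uniform distribution on a training set or the data distribution itself. An over-parameterized model often interpolates, meaning that one point $x^*$ minimizes every $f_i$. One may then hope for a linear rate from a method that sees only a few samples per iteration.

Many such methods have the form

$$x_{k+1}=x_k-\eta_kH_k\nabla f_{B_k}(x_k),\tag{2}$$

where $B_k$ is a mini-batch. A recent example is SMBFGS (Anonymous, 2026). It selects $\eta_k\le\eta_{\max}$ by a nonmonotone line search and builds $H_k$ from one same-batch secant pair

$$s,\qquad y=\nabla f_B(x+s)-\nabla f_B(x).\tag{3}$$

Its linear rate, like those of its predecessors, assumes the PŁ inequality $\|\nabla F\|^2\ge2\mu(F-F^*)$.

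Over-parameterization can itself destroy this inequality. Near a minimizer of a $C^2$ function, PŁ holds exactly when the minimizers form a manifold whose tangent space is the kernel of the Hessian (Rebjock & Boumal, 2025). Redundant parameters create directions in which the loss grows like a fourth or higher power, and points where the solution set is not a manifold. Gradient descent can then be sublinear (Xiong et al., 2024), and so can SMBFGS. On $F(x)=x^4$ its damping forces $0<H_k\le4$, so $|x_{k+1}|\ge|x_k|(1-16\eta_{\max}x_k^2)$. We therefore ask whether interpolation alone permits a linear rate with a fixed batch size and limited memory.

Our answer uses the pair in equation 3 in a different way. Suppose that $\nabla^2F(x^*)v=0$. Each $\nabla^2f_i(x^*)$ is positive semidefinite, so $\nabla^2f_i(x^*)v=0$ for every sample. Hence $(x^*,v)$ interpolates the larger problem

$$\min_{x,v}\ \tfrac12\,\mathbb E\big[\|\nabla f_i(x)\|^2+\|\nabla^2f_i(x)v\|^2\big].\tag{4}$$

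The new residual is the limit of $y/h$ for $s=hv$. It is still noiseless at the solution, and it can be less degenerate in $x$ than the gradient. We train on this residual and repeat the construction if necessary.

Our contributions are as follows.

- We prove that finitely many random lifts of this kind turn every real-analytic interpolation problem into a locally PŁ interpolation problem. Nothing is assumed about convexity, growth, Hessian rank, or the shape of the solution set.
- We introduce SSD, which converges linearly near every interpolating solution with batch size one. With a nonmonotone test, it turns any sequence that accumulates at a zero-loss point into an almost surely linearly convergent one.
- We prove that step-size selection cannot achieve this. For every $\gamma>1$, there is an analytic interpolation problem on which mini-batch SGD, started in a fixed open set, satisfies $F(x_k)\ge ck^{-\gamma}$ for all step sizes and batch sequences.

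Section 2 reviews earlier work, Section 3 describes SSD, and Section 4 states its guarantees. Section 5 treats concrete models and the lower bound, and Section 6 concludes. All proofs are in the appendix.

## 2 RELATED WORKS

Earlier results can be grouped by how they treat degeneracy at the solution.

- **Stochastic methods under interpolation.** Linear rates are known for SGD (Bassily et al., 2018; Liu et al., 2023), for monotone and nonmonotone line searches (Vaswani et al., 2019; Galli et al., 2023), and for general or quasi-Newton directions (Meng et al., 2020; Lapucci & Pucci, 2025; Anonymous, 2026). All of them assume strong convexity, PŁ, or quadratic growth, and so exclude degenerate solutions.
- **First-order methods at degenerate minimizers.** For general analytic functions, the Łojasiewicz inequality gives polynomial rates (Attouch & Bolte, 2009). Preconditioners designed for matrix factorization recover a linear rate on that problem (Zhang et al., 2021). The closest general result is due to Davis et al. (2024), who alternate short gradient steps with long Polyak steps. They need $O(\log^2(1/\varepsilon))$ exact gradients under fourth-order growth and constant Hessian rank along the solution set. Their method uses less memory and less smoothness than ours.
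- **Deflation of nonlinear systems.** Appending the equations $DR(x)v=0$ to a singular system $R(x)=0$ is a classical device (Ojika et al., 1983). Leykin et al. (2006) proved that finitely many rounds regularize an isolated root of a polynomial system, and Dayton et al. (2011) treated analytic systems. Hauenstein & Wampler (2013) covered non-isolated roots through a stabilizing sequence of coranks. These methods restore the quadratic convergence of Newton's method, but they work with the whole system and compute ranks of its Jacobians.

The lift and the idea of a stabilizing corank come from the deflation literature, and Theorem 4.1 is a version of its termination theorems. Our version needs no ranks or normalizing equations and allows infinitely many samples, so it can be carried out one sample at a time. To our knowledge, SSD is the first stochastic method shown to converge linearly near all interpolating solutions of analytic losses.

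## 3 METHODS

### 3.1 PRELIMINARIES ON LIFTING

Let $N_j=2^jd$. We view $X\in\mathbb R^{N_j}$ as a list of $2^j$ blocks of length $d$, the first of which holds the model parameters. Define the lifted residuals and their Jacobians by

$$R_i^0=\nabla f_i,\qquad J_i^j=DR_i^j,\qquad R_i^{j+1}(X,V)=\big(R_i^j(X),\,J_i^j(X)V\big).\tag{5}$$

The lifted loss, its zero set, and its Gram matrix are

$$G_j(X)=\tfrac12\mathbb E\|R_i^j(X)\|^2,\qquad Z_j=\{G_j=0\},\qquad A_j(X)=\mathbb E\big[J_i^j(X)^\top J_i^j(X)\big].$$

Thus $(X,V)\in Z_{j+1}$ exactly when $X\in Z_j$ and $V\in\ker A_j(X)$. For example, $f(x)=x^4/4$ gives

$$R^2(x,v,v',v'')=(x^3,\ 3x^2v,\ 3x^2v',\ 6xvv'+3x^2v'').$$

The last component has a simple zero at $x=0$ whenever $vv'\ne0$.

These quantities can be computed from secant pairs on a single sample. For $h>0$, put $R^0_{i,h}=\nabla f_i$ and

$$D^j_{i,h}(X;V)=\frac{R^j_{i,h}(X+hV)-R^j_{i,h}(X)}h,\qquad R^{j+1}_{i,h}(X,V)=\big(R^j_{i,h}(X),\,D^j_{i,h}(X;V)\big).\tag{6}$$

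For $h=0$ we use the exact quantities in equation 5, which automatic differentiation provides. Transposed products need no separate oracle. If $\Pi$ reverses the order of the blocks, then Lemma A.1 gives

$$(J_i^j)^\top=\Pi J_i^j\Pi.\tag{7}$$

### 3.2 THE DEVELOPED SSD ALGORITHM

SSD takes a starting point $x_0$, a depth $m$, a length $T$, a step size $\alpha$, and a spacing $h\ge0$. Every update uses one fresh sample.

**Stage I** finds flat directions. Let $X^{[0]}=x_0$. For $j=0,\dots,m-1$, draw $\zeta_j$ uniformly from the unit ball of $\mathbb R^{N_j}$, set $V=\zeta_j$, and apply $T$ times the update

$$V\leftarrow V-\alpha\,\Pi D^j_{i,h}\big(X^{[j]};\,\Pi D^j_{i,h}(X^{[j]};V)\big).\tag{8}$$

Then set $X^{[j+1]}=(X^{[j]},V)$. For $h=0$ this is SGD on $\frac12\mathbb E\|J_i^jV\|^2$. It approximately projects $\zeta_j$ onto the flat directions without knowing how many there are.

**Stage II** trains all blocks together. Starting from $X_0=X^{[m]}$, it iterates

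$$X_{k+1}=X_k-\alpha\,\Pi D^m_{i_k,h_k}\big(X_k;\,\Pi R^m_{i_k,h_k}(X_k)\big),\qquad h_k=2^{-k}h.\tag{9}$$

The output $x_k$ is the first block of $X_k$. For $h=0$ this is SGD on $G_m$. For $h>0$, each iteration evaluates $2^{m+1}$ gradients of one sample loss and needs $O(2^md)$ storage.

When the losses are nonnegative with minimum zero, the parameters need not be known. A run is monitored by the nonmonotone test

$$\|X_{k+1}-X_k\|^2+f_{i_k}(x_k)\le q^k,\qquad q\in(0,1),\tag{10}$$

which lets the loss rise as long as it stays below a decaying reference value. *Guarded SSD* starts trial runs with random parameters from the iterates of any base optimizer, and abandons a trial when the test fails. This follows the watchdog idea of Chamberlain et al. (1982). Appendix A.1 gives the pseudocode.

## 4 CONVERGENCE ANALYSIS

### 4.1 BASIC ASSUMPTIONS

**Assumption 4.1 (Analytic losses).** The samples are i.i.d. from a distribution $P$ with full support on a compact metric space $\mathcal I$. Each $f_i$ is real-analytic on $\mathbb R^d$. The function $f_i(x)$ and all its derivatives in $x$ are jointly continuous in $(i,x)$.

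**Assumption 4.2 (Interpolation).** The point $x^*$ minimizes every $f_i$. The minimum values need not be equal or known.

Mini-batches are covered by regarding a batch as one sample from a product space.

### 4.2 CONVERGENCE PROPERTIES

The idealized outcome of Stage I is the random sequence

$$X_0^*=x^*,\qquad X_{j+1}^*=(X_j^*,V_j),\qquad V_j=P_j\zeta_j,\tag{11}$$

where $P_j$ is the orthogonal projection onto $K_j:=\ker A_j(X_j^*)$. By construction, $X_j^*\in Z_j$. Let $\lambda_j$ be the smallest nonzero eigenvalue of $A_j(X_j^*)$, with $\lambda_j=1$ if this matrix is zero.

**Theorem 4.1 (Lifting restores the PŁ inequality).** *Under Assumptions 4.1 and 4.2, there is a deterministic integer $m^*$, called the depth of $x^*$, such that the following holds almost surely for every $m\ge m^*$. Near $X_m^*$, the set $Z_m$ is an analytic manifold whose tangent space at $X_m^*$ is $K_m$, and*

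$$\|\nabla G_m(X)\|^2\ge\lambda_m\,G_m(X).$$

For a given $m$, let $L\ge1$ be an upper bound on $\|J_i^j(X)\|^2$ over $i\in\mathcal I$, $j\le m$, and $\|X-(x^*,0,\dots,0)\|\le m+1$.

**Theorem 4.2 (Linear convergence without PŁ).** *Suppose that Assumptions 4.1 and 4.2 hold. Let $m\ge m^*$, $0<\alpha\le1/L$, and $\delta\in(0,1)$. There exist $q\in(0,1)$ and $T_0$ such that, for every $T\ge T_0$, there is $r>0$ with the following property. If $\|x_0-x^*\|\le r$ and $0\le h\le r$, then with probability at least $1-\delta$ the iterates $x_k$ of SSD converge to a common minimizer of the $f_i$, and*

$$\|X_{k+1}-X_k\|^2+\max_{i\in\mathcal I}\big(f_i(x_k)-f_i(x^*)\big)\le q^k,\qquad\forall k\ge0.\tag{12}$$

*In particular, $F(x_k)-F^*\le\varepsilon$ after $O(\log(1/\varepsilon))$ single-sample iterations.*

One may take $q=1-\alpha\underline\lambda/16$, where $\underline\lambda>0$ satisfies $\mathbb P(\lambda_m\ge\underline\lambda)\ge1-\delta/2$. The rate thus has the usual PŁ form, with the constant of the lifted problem in place of $\mu$. The next result removes the need to know $m^*$, $L$, $T_0$, or $r$.

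**Theorem 4.3 (Globalization).** *Suppose that Assumption 4.1 holds and that every $f_i\ge0$. Let the base sequence of guarded SSD be independent of its trials and have an accumulation point at which $F=0$. Then, almost surely, some trial is never abandoned, and its iterates converge to a zero of $F$. Moreover, there are almost surely finite constants $C_1,C_2$ such that, for every $\varepsilon\in(0,1)$, all iterates produced after $C_1+C_2\log(1/\varepsilon)$ single-sample evaluations satisfy $F\le\varepsilon$.*

## 5 CASE STUDIES

### 5.1 DEPTH OF STANDARD MODELS

The cost of SSD is governed by the depth, which can be small even when the Hessian has a very large kernel.

**Proposition 5.1 (Depth bounds).** *Suppose that Assumptions 4.1 and 4.2 hold.*

*(a) If $F(x)-F^*\ge c\|x-x^*\|^p$ near $x^*$ for some $c>0$ and integer $p\ge2$, then $m^*\le(p-2)\dim\ker\nabla^2F(x^*)$. In this case Theorems 4.1 and 4.2 also hold with "analytic" replaced by "$C^\infty$".*

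*(b) Let $f_i=\frac12r_i^2$ with $\nabla r_i(x^*)\ne0$ for almost every $i$. Then $m^*\le2$ in each of the following models.*

1. *Asymmetric factorization: $r_i(U,W)=\langle B_i,UW^\top-U_*W_*^\top\rangle$, where $U\in\mathbb R^{a\times k}$, $W\in\mathbb R^{b\times k}$, and the $B_i$ span $\mathbb R^{a\times b}$. Here $x^*=(U_*,W_*)$, and $U_*$, $W_*$, $U_*W_*^\top$ all have rank $r<k\le\min\{a,b\}$.*
2. *Symmetric factorization: $r_i(U)=\langle B_i,UU^\top-U_*U_*^\top\rangle$, where $U\in\mathbb R^{a\times k}$ and the $B_i$ span the symmetric matrices. Here $x^*=U_*$ has rank $r<k\le a$.*
3. *Redundant neurons: $r_i(x)=\sum_{l=1}^k\tanh(x_l^\top\xi_i)-k\tanh(\theta^\top\xi_i)$, where $\xi_i$ is uniform on the unit ball of $\mathbb R^a$, $\theta\ne0$, and $2\le k\le a+1$. Here $x^*=(\theta,\dots,\theta)$.*

PŁ fails in all three models, since each has a direction of quartic growth. A state of four parameter-sized vectors nevertheless gives a linear rate in every dimension. The first model uses the parameterization of low-rank adaptation. Its Hessian rank is not constant along the solution set, so it lies outside the constant-rank hypothesis of Davis et al. (2024).

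### 5.2 COMPARISON WITH STEP-SIZE RULES

With exact gradients, long steps give a nearly linear rate under quartic growth (Davis et al., 2024). With mini-batches they need not. Fix integers $M,\ell\ge2$. For $x=(u,z)\in\mathbb R^M\times\mathbb R$, define

$$w(x)=z+\tfrac12\|u\|^2,\qquad \phi(w)=\frac{\tanh^\ell w}{8M\ell},\qquad r_i(x)=e^{-z}a_i^\top u+\phi(w(x)),\tag{13}$$

where $a_i=e_i-\frac1M\mathbf 1$. Let $f_i=\frac12r_i^2$, with $i$ uniform on $\{1,\dots,M\}$. This problem has more parameters than samples and satisfies Assumptions 4.1 and 4.2 with $x^*=0$.

**Theorem 5.2 (No step-size rule converges linearly).** *Let $w(x_0)>0$. Let $\{x_k\}$ be any sequence in which each step $x_{k+1}-x_k$ is a linear combination of at most $M-1$ of the vectors $\nabla r_i(x_k)$. There is $c>0$, depending only on $M$, $\ell$, and $x_0$, such that*

$$F(x_k)\ge c\,(k+1)^{-2\ell/(2\ell-3)},\qquad\forall k\ge0.$$

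The bound holds on every sample path, and the coefficients may be chosen with knowledge of the solution and of all future batches. It covers SGD with any monotone or nonmonotone line search, Polyak steps, and subsampled Gauss–Newton steps, provided that each batch omits a sample. It does not cover methods with momentum.

For $\ell=2$ the origin has depth one (Appendix A.3). On that problem, one additional stored vector improves the rate from at best $k^{-4}$ to $q^k$.

## 6 CONCLUSION

For analytic losses, interpolation alone permits local linear convergence with batch size one. Same-batch secant pairs make this possible because they inherit the interpolation property, whereas no choice of step sizes for SGD does so in general.

The results have limits. The radius in Theorem 4.2 and the constants in Theorem 4.3 are not explicit, and the memory grows exponentially with the depth. The finite-difference version assumes exact arithmetic, and we report no experiments. Reducing the memory at deep singularities and allowing approximate interpolation remain open.

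## A APPENDIX

### A.1 Algorithmic framework

Fix a distribution $\mathcal Q$ that gives positive probability to every tuple $(m,T,\alpha,h,q)$ with $m,T\in\mathbb N$ and $\alpha,h,1-q\in\{2^{-1},2^{-2},\dots\}$.

**Algorithm 1** Guarded SSD

**Require:** a base sequence $y_1,y_2,\dots$, for example the iterates of SGD.

For $l=1,2,\dots$, run the following trial with fresh randomness:

1. Draw $(m,T,\alpha,h,q)\sim\mathcal Q$ and set $x_0\leftarrow y_l$.
2. Compute $X_0$ by Stage I (equation 8).
3. For $k=0,1,\dots$, draw $i_k$ and compute $X_{k+1}$ by equation 9. If equation 10 fails, abandon the trial and go to the next $l$.

Plain SSD consists of steps 2 and 3 with fixed parameters and no test.

### A.2 Convergence proof

**Discussion of the assumptions.** Assumption 4.1 holds for every finite sum of analytic losses. It also holds when the loss is jointly analytic in the parameters and the data, and the data have compact support. This includes networks built from tanh, GELU, and softmax layers, but not ReLU. Assumption 4.2 requires the minimum to be attained.

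Since $P$ has full support, a continuous function of $i$ that vanishes almost surely vanishes everywhere. Hence $Z_j$ is the common zero set of all $R_i^j$, and $\ker A_j(X)=\bigcap_i\ker J_i^j(X)$.

We begin with two elementary properties of the lift.

**Lemma A.1 (Transposes and differences).** *Equation 7 holds. The maps in equation 6 are smooth in $(X,V,h)$, including at $h=0$, and their derivatives are jointly continuous in these variables and $i$. In particular, on compact sets they differ from their values at $h=0$ by $O(h)$, uniformly in $i$.*

*Proof.* Let $\psi_0=f_i$ and $\psi_{j+1}(X,V)=\nabla\psi_j(X)^\top V$. If $\nabla\psi_j=\Pi R_i^j$, then

$$\nabla\psi_{j+1}(X,V)=\big(\Pi J_i^j(X)V,\ \Pi R_i^j(X)\big)=\Pi R_i^{j+1}(X,V).$$

By induction, $\Pi J_i^j=\nabla^2\psi_j$ is symmetric, which gives equation 7. The second claim follows by induction from $D_{i,h}^j(X;V)=\int_0^1DR^j_{i,h}(X+shV)V\,ds$. □

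For $m,\nu\ge0$, split $Y\in\mathbb R^{N_{m+\nu}}$ into pieces $Y_S\in\mathbb R^{N_m}$ indexed by the sets $S\subseteq\{1,\dots,\nu\}$. The $s$-th further lift appends the pieces $Y_{S\cup\{s\}}$ in the same order as the existing pieces $Y_S$. Put

$$\gamma_Y(t)=\sum_SY_S\prod_{s\in S}t_s.$$

We write $\equiv$ for equality of Taylor series at $t=0$ modulo the ideal $(t_1^2,\dots,t_\nu^2)$.

**Lemma A.2 (Taylor description).** *We have $Y\in Z_{m+\nu}$ if and only if $R_i^m\circ\gamma_Y\equiv0$ for every $i$.*

*Proof.* The vector $R_i^{m+\nu+1}(Y,Y')$ consists of the value and the derivative of $R_i^{m+\nu}(Y+t_{\nu+1}Y')$ at $t_{\nu+1}=0$. By induction, $R_i^{m+\nu}(Y)$ lists the coefficients of the square-free monomials in the Taylor series of $R_i^m\circ\gamma_Y$. □

The kernels $K_j$ grow exponentially with $j$. The next lemma shows that they are controlled by a single nonincreasing sequence of integers. Let $\mathcal H_j\subseteq\mathbb R^d$ be the space of first blocks of vectors in $K_j$. Differentiating equation 5 gives

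$$K_{j+1}=\big\{(\Delta,\Delta'):\ \Delta\in K_j,\ \ D^2R_i^j(X_j^*)[V_j,\Delta]+J_i^j(X_j^*)\Delta'=0\ \ \forall i\big\}.$$

Hence $\pi_j(\Delta,\Delta'):=\Delta$ maps $K_{j+1}$ into $K_j$ and has kernel $\{0\}\times K_j$. In particular, $\mathcal H_{j+1}\subseteq\mathcal H_j$.

**Lemma A.3 (Dimension count).** *The numbers $\kappa_j=\dim K_j$ and $n_j=\dim\mathcal H_j$ are almost surely constant, and*

$$\kappa_j=n_j+\kappa_0+\dots+\kappa_{j-1}.\tag{14}$$

*If $n_{j+1}=n_j$, then $\pi_j$ is almost surely onto.*

*Proof.* We first show by induction that, outside the zero set of a nonzero polynomial, $X_j^*$ is a rational function of $(\zeta_0,\dots,\zeta_{j-1})$ and $\kappa_j$ is constant. When the first block equals $x^*$, the entries of $A_j$ are polynomials in the other blocks. If $X_j^*$ is rational, then so are the coefficients of $\det(sI-A_j(X_j^*))$. Let $s^\kappa$ be the lowest power whose coefficient is not identically zero. Where that coefficient is nonzero,

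$$\det(sI-A_j(X_j^*))=s^\kappa\chi(s),\qquad\chi(0)\ne0.$$

The matrix is symmetric, so there $\kappa_j=\kappa$ and $P_j=\chi(A_j(X_j^*))/\chi(0)$. Thus $X_{j+1}^*$ is rational, which completes the induction. We work on the resulting open set of full measure.

Let $K_j^\circ$ be the subspace of $K_j$ on which the first block vanishes. Then $\dim K_j^\circ=\kappa_j-n_j$ and $K_0^\circ=\{0\}$. The map $\pi_j$ sends $K_{j+1}^\circ$ into $K_j^\circ$ with a kernel of dimension $\kappa_j$. Therefore

$$\dim K_j^\circ\le\kappa_0+\dots+\kappa_{j-1}.$$

For the reverse inequality, differentiate $R_i^j(X_j^*)=0$ with respect to $(\zeta_0,\dots,\zeta_{j-1})$. Since the first block of $X_j^*$ is constant, the range of $\partial X_j^*/\partial\zeta$ lies in $K_j^\circ$. After its zero rows for the first block are deleted, this Jacobian is block triangular with diagonal blocks $P_0,\dots,P_{j-1}$. Its rank is therefore at least $\kappa_0+\dots+\kappa_{j-1}$. This proves equation 14, and hence that $n_j$ is constant.

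Finally, equation 14 gives $\dim\pi_j(K_{j+1})=\kappa_{j+1}-\kappa_j=\kappa_j-(n_j-n_{j+1})$. □

We define the depth $m^*$ as the first index at which the nonincreasing sequence $\{n_j\}$ attains its limit.

Fix $m$. Among the scalar components of all the maps $R_i^m$, choose $g_1,\dots,g_{N_m-\kappa_m}$ whose gradients at $X_m^*$ form a basis of $K_m^\perp$. By the inverse function theorem,

$$X\mapsto(c,b):=\big((g_l(X))_l,\ P_m(X-X_m^*)\big)$$

is an analytic chart from a neighborhood of $X_m^*$ onto a product of balls. The set $\mathcal M=\{c=0\}$ is a connected manifold with tangent space $K_m$ at $X_m^*$. It contains every point of $Z_m$ in this neighborhood.

**Lemma A.4 (Flatness).** *Suppose that $n_m=n_{m+\nu-1}$ for some $\nu\ge1$. Then, almost surely, the restriction of every $R_i^m$ to $\mathcal M$ has no Taylor terms of degree at most $\nu$ at $X_m^*$.*

*Proof.* By Fubini's theorem, for almost every $(\zeta_0,\dots,\zeta_{m-1})$ the conclusions of Lemma A.3 hold for almost every continuation. Fix such a value. This fixes $X_m^*$ and the chart.

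Suppose that some component $g(c,b)$ violates the claim. Since $g(0,0)=0$ and the hypothesis is inherited by smaller values of $\nu$, we may assume that the lowest nonzero Taylor term of $g(0,b)$ has degree exactly $\nu$. Then $\Theta=D_b^\nu g(0,0)$ is a nonzero $\nu$-linear form on $K_m$.

Let $Y=X^*_{m+\nu}\in Z_{m+\nu}$, and let $(c(t),b(t))$ be the coordinates of $\gamma_Y(t)$. Lemma A.2 gives both $c(t)\equiv0$ and $g(c(t),b(t))\equiv0$. Hence $g(0,b(t))\equiv0$. Since $b(t)=\sum_st_sP_mY_{\{s\}}+O(\|t\|^2)$, the coefficient of $t_1\cdots t_\nu$ gives

$$\Theta\big[P_mY_{\{1\}},\dots,P_mY_{\{\nu\}}\big]=0.\tag{15}$$

The piece $Y_{\{s\}}$ consists of the first $N_m$ coordinates of $V_{m+s-1}$. That is,

$$Y_{\{s\}}=\pi_m\cdots\pi_{m+s-2}\,P_{m+s-1}\,\zeta_{m+s-1},$$

where the product of the $\pi_j$ is empty for $s=1$. All these maps are onto by Lemma A.3. Conditionally on the earlier draws, $Y_{\{s\}}$ therefore has a density on $K_m$.

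A nonzero multilinear form remains nonzero when its first argument is fixed outside a proper subspace. Applying this $\nu$ times shows that the left side of equation 15 is almost surely nonzero, a contradiction. □

**Proof of Theorem 4.1.** For $m\ge m^*$, Lemma A.4 applies for every $\nu$. Each $R_i^m$ thus has zero Taylor series on the connected analytic manifold $\mathcal M$, and so vanishes on it. Hence $Z_m=\mathcal M$ near $X_m^*$.

For $X$ near $X_m^*$, let $\bar X$ be a nearest point of $Z_m$ and put $e=X-\bar X$. Taylor's theorem gives, uniformly in $i$,

$$R_i^m(X)=J_i^m(\bar X)e+O(\|e\|^2),\qquad J_i^m(X)=J_i^m(\bar X)+O(\|e\|).\tag{16}$$

The vector $e$ is normal to $\mathcal M$ at $\bar X$, and this normal space tends to $K_m^\perp$ as $X\to X_m^*$. Therefore

$$e^\top A_m(\bar X)e\ge(\lambda_m-o(1))\|e\|^2.\tag{17}$$

By equation 16, $\nabla G_m(X)=A_m(\bar X)e+O(\|e\|^2)$ and $2G_m(X)=e^\top A_m(\bar X)e+O(\|e\|^3)$. Using $\|A_m(\bar X)e\|\,\|e\|\ge e^\top A_m(\bar X)e$ and equation 17, we obtain $\|\nabla G_m\|^2\ge(2\lambda_m-o(1))G_m$. □

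The next two lemmas analyze the two stages. They use the contraction argument familiar from the randomized Kaczmarz method (Strohmer & Vershynin, 2009) and from local analyses of SGD (Liu et al., 2023). If $\alpha\|J\|^2\le1$, then

$$\|(I-\alpha J^\top J)e\|^2\le\|e\|^2-\alpha\|Je\|^2.\tag{18}$$

**Lemma A.5 (Stage I).** *Fix $\zeta_0,\dots,\zeta_{m-1}$, and run Stage I with $x_0=x^*$, $h=0$, and $\alpha\le1/L$. Then $\mathbb E\|X^{[m]}-X_m^*\|\to0$ as $T\to\infty$.*

*Proof.* By equation 18 and induction on $j$, every vector $V$ in Stage I has norm at most one. Hence every $X^{[j]}$ lies in the ball used to define $L$.

At level $j$, let $\widetilde V$ be the result of the same $T$ updates, with the same samples, performed at $X_j^*$ in place of $X^{[j]}$. These updates fix $K_j$ pointwise and preserve $K_j^\perp$. Equation 18 then gives

$$\mathbb E\|\widetilde V-P_j\zeta_j\|^2\le(1-\alpha\lambda_j)^T.$$

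The update matrices have norm at most one and are Lipschitz in the base point, so $\|V-\widetilde V\|\le CT\|X^{[j]}-X_j^*\|$. Thus $\epsilon_j=\mathbb E\|X^{[j]}-X_j^*\|$ satisfies

$$\epsilon_0=0,\qquad\epsilon_{j+1}\le(1+CT)\epsilon_j+(1-\alpha\lambda_j)^{T/2}.$$

It follows that $\epsilon_m\le(1+CT)^m\sum_{j<m}(1-\alpha\lambda_j)^{T/2}\to0$. □

**Lemma A.6 (Stage II).** *Fix a point $X_m^*$ at which the conclusion of Theorem 4.1 holds. Let $\alpha\le1/L$ and $\rho=1-\alpha\lambda_m/16$. There is a constant $C$ such that the following holds for all small $r>0$. If $\|X_0-X_m^*\|\le r$ and $0\le h\le r$, then with probability at least $1-C\sqrt r$ the iterates $x_k$ converge to a common minimizer and equation 12 holds with $q=\rho$.*

*Proof.* Let $\tau$ be the first time that $X_k$ leaves the ball of a small radius $\varrho$ around $X_m^*$. For $k<\tau$, let $\bar X_k$ be a nearest point of $Z_m$ and put $e_k=X_k-\bar X_k$. Lemma A.1 and equation 16 give

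$$X_{k+1}-\bar X_k=\big(I-\alpha J^m_{i_k}(\bar X_k)^\top J^m_{i_k}(\bar X_k)\big)e_k+O(\|e_k\|^2+h_k).\tag{19}$$

By equations 17 and 18, the first term has conditional second moment at most $(1-\alpha\lambda_m/2)\|e_k\|^2$ when $\varrho$ is small. Let $\beta_k=(\mathbb E[\|e_k\|^2\mathbf 1_{\tau>k}])^{1/2}$. Since $\operatorname{dist}(X_{k+1},Z_m)\le\|X_{k+1}-\bar X_k\|$, Minkowski's inequality yields

$$\beta_{k+1}\le(1-\alpha\lambda_m/4+C\varrho)\beta_k+Ch_k.$$

Fix $\varrho$ so that $C\varrho\le\alpha\lambda_m/8$. As $\beta_0\le r$, $h_k\le2^{-k}r$, and $\alpha\lambda_m\le1$, we obtain $\beta_k\le Cr(1-\alpha\lambda_m/8)^k$. Consequently,

$$\mathbb E\sum_{k<\tau}\rho^{-k}(\|e_k\|+h_k)\le Cr.$$

By Markov's inequality, this sum is at most $\sqrt r$ with probability at least $1-C\sqrt r$. On that event, equation 19 gives $\|X_{k+1}-X_k\|\le C\sqrt r\rho^k$ for all $k<\tau$. For small $r$, the total length of these steps is too short to leave the ball, so $\tau=\infty$. Thus $X_k$ converges to some $X_\infty\in Z_m$, with $\|X_k-X_\infty\|\le C\sqrt r\rho^k$.

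The first block of every point of $Z_m$ is stationary for every $f_i$. Each $f_i$ is therefore constant along the connected manifold $\mathcal M$, and the first block $x_\infty$ of $X_\infty$ satisfies $f_i(x_\infty)=f_i(x^*)$. Hence $f_i(x_k)-f_i(x^*)\le C\|x_k-x_\infty\|^2$. The left side of equation 12 is then at most $Cr\rho^{2k}$, which is at most $\rho^k$ for small $r$. □

**Proof of Theorem 4.2.** Choose $\underline\lambda>0$ with $\mathbb P(\lambda_m\ge\underline\lambda)\ge1-\delta/2$, and let $q=1-\alpha\underline\lambda/16$.

For fixed $T$, Lemma A.1 shows that the output of Stage I is jointly continuous in $(x_0,h)$ and the random draws. These draws range over a compact set. Hence there is $r(T)\in(0,1/T]$ with the following property. Whenever $\|x_0-x^*\|\le r(T)$ and $h\le r(T)$, the output is within $1/T$ of the output for $(x^*,0)$, for all values of the draws.

Suppose that the theorem fails with this choice of $r(T)$. Then there is a sequence $T\to\infty$, with admissible pairs $(x_0,h)$, along which the success probability stays below $1-\delta$. Condition on $\zeta_0,\dots,\zeta_{m-1}$. Along this sequence $h\to0$, and Lemma A.5 gives $X_0\to X_m^*$ in probability. By Theorem 4.1 and Lemma A.6, the conditional success probability tends to one for almost every $\zeta$ with $\lambda_m\ge\underline\lambda$. Fatou's lemma shows that the lower limit of the success probability is at least $1-\delta/2$, a contradiction. □

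**Proof of Theorem 4.3.** Condition on the base sequence, and let $x^*$ be an accumulation point with $F(x^*)=0$. It satisfies Assumption 4.2. Apply Theorem 4.2 with $\delta=1/2$. Since $q$ may be increased and $h$ decreased, there are a tuple in the support of $\mathcal Q$ and a radius $r>0$ such that a trial with this tuple, started within distance $r$ of $x^*$, passes every test with probability at least $1/2$.

Regard the randomness of all trials as drawn in advance. The trials are independent, and infinitely many $y_l$ lie within distance $r$ of $x^*$. Almost surely, some trial therefore passes every test. The trials before the first such one have finite total cost.

In a trial that passes every test, equation 10 implies that $x_k$ converges to some $x_\infty$, with $\|x_k-x_\infty\|\le q^{k/2}/(1-\sqrt q)$. It also implies $f_{i_k}(x_k)\to0$, and so $f_{i_k}(x_\infty)\to0$ by uniform continuity. Almost surely, in every trial, each $i\in\mathcal I$ is the limit of a subsequence of $\{i_k\}$. Hence $f_i(x_\infty)=0$ for all $i$. Thus $x_\infty$ minimizes $F$, and $F(x_k)\le Cq^k$. Each iteration of this trial has the same finite cost, which gives the stated bound. □

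### A.3 Details of the case studies

**Proof of Proposition 5.1(a).** The Hessians $\nabla^2f_i(x^*)$ are positive semidefinite, so $n_0=\dim\ker\nabla^2F(x^*)$.

Suppose that $n_m=n_{m+p-2}>0$. Take a smooth curve in $\mathcal M$ through $X_m^*$ whose first block $x(t)$ satisfies $x'(0)\ne0$. Lemma A.4 with $\nu=p-1$ gives $\nabla f_i(x(t))=O(|t|^p)$, uniformly in $i$. Hence $F(x(t))-F^*=O(|t|^{p+1})$, which contradicts the growth condition. So $n_{m+p-2}<n_m$ whenever $n_m>0$, and therefore $n_m=0$ for $m\ge(p-2)n_0$.

Analyticity was needed only to conclude that $Z_m=\mathcal M$ near $X_m^*$. When $n_m=0$, the proof of Lemma A.3 shows that the map $\zeta\mapsto X_m^*$ has rank $\kappa_m=\dim\mathcal M$. Locally it takes values in $Z_m\subseteq\mathcal M$, so its image contains a neighborhood of $X_m^*$ in $\mathcal M$. This gives the same conclusion for $C^\infty$ losses. □

**Proof of Proposition 5.1(b).** We have $\nabla f_i=r_i\nabla r_i$, and $\nabla r_i(x^*)\ne0$ for almost every $i$. By Lemma A.2, a point $Y$ with first block $x^*$ therefore lies in $Z_j$ exactly when $r_i\circ\gamma_Y\equiv0$ for all $i$. We use two consequences.

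First, call $v,v'\in\mathcal H_0$ *compatible* if there is $v''$ such that

$$D^2r_i(x^*)[v,v']+\nabla r_i(x^*)^\top v''=0\qquad\text{for all }i.$$

Let $v_1,v_2$ be the first blocks of $V_0,V_1$. Then $v_1$ has a density on $\mathcal H_0$, and $v_2$ has a conditional density on $\mathcal H_1$. Recall that $V\in K_j$ exactly when $(X_j^*,V)\in Z_{j+1}$. For $j=1$, the coefficient of $t_1t_2$ shows that $\mathcal H_1$ consists of the vectors of $\mathcal H_0$ compatible with $v_1$. For $j=2$, the coefficient of $t_2t_3$ shows that every vector of $\mathcal H_2$ is also compatible with $v_2$.

Second, let $\Phi_s$ be a smooth family of affine maps with $\Phi_0=\mathrm{id}$ that preserves the conditions $r_i\circ\gamma\equiv0$. Applying $\Phi_s$ to $\gamma_{X_j^*}$ gives a curve in $Z_j$, whose velocity lies in $K_j$. Hence the *symmetry direction* $\frac d{ds}\Phi_s(x^*)|_{s=0}$ lies in every $\mathcal H_j$. To prove $m^*\le2$, it suffices to show that $\mathcal H_2$ contains only symmetry directions.

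*Model 1.* After changes of basis, both $U_*$ and $W_*$ have the block form $\operatorname{diag}(I_r,0)$. The range of the derivative of $UW^\top$ consists of the matrices whose lower right block is zero. Its kernel $\mathcal H_0$ is given by

$$\dot U_{21}=0,\qquad\dot W_{21}=0,\qquad\dot U_{11}=-\dot W_{11}^\top.$$

For $v\in\mathcal H_0$, write $(\Gamma,\Delta)=(\dot U_{22},\dot W_{22})$, and let $(\Gamma_1,\Delta_1)$ correspond to $v_1$. Compatibility with $v_1$ means $\Gamma_1\Delta^\top+\Gamma\Delta_1^\top=0$. Almost surely $\Gamma_1$ and $\Delta_1$ have full column rank. The condition is then equivalent to $(\Gamma,\Delta)=(\Gamma_1\Omega,-\Delta_1\Omega^\top)$ for some square matrix $\Omega$.

The matrix $\Omega_0$ corresponding to $v_2$ has a density, and compatibility with $v_2$ reads

$$\Omega_0\Omega+\Omega\Omega_0=0.\tag{20}$$

Almost surely $\Omega_0$ and $-\Omega_0$ have no common eigenvalue, so this Sylvester equation forces $\Omega=0$. The vectors of $\mathcal H_0$ with $\Gamma=0$ and $\Delta=0$ are exactly those of the form $(U_*E,-W_*E^\top)$. They are the symmetry directions of $(U,W)\mapsto(Ue^{sE},We^{-sE^\top})$.

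*Model 2.* After orthogonal changes of basis, $U_*=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ diagonal and invertible. The range of the derivative of $UU^\top$ consists of the symmetric matrices whose lower right block is zero. Its kernel is given by $\dot U_{21}=0$ and $\Sigma\dot U_{11}^\top+\dot U_{11}\Sigma=0$.

With $\Gamma=\dot U_{22}$, compatibility with $v_1$ means $\Gamma_1\Gamma^\top+\Gamma\Gamma_1^\top=0$. Since $\Gamma_1$ has full column rank, this says that $\Gamma=\Gamma_1\Omega$ with $\Omega$ skew-symmetric. Compatibility with $v_2$ is again equation 20, where $\Omega_0$ now has a density on the skew-symmetric matrices.

Equation 20 implies that $\Omega$ commutes with $\Omega_0^2$ and so preserves its eigenspaces. Almost surely these are planes on which $\Omega_0$ is invertible, together with at most one line. Skew-symmetric maps of a plane commute, so equation 20 gives $\Omega=0$ on each plane. A skew-symmetric map of a line is zero. Thus $\Gamma=0$, which leaves only the symmetry directions $U_*E$ with $E$ skew-symmetric.

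*Model 3.* View a direction $v$ as an $a\times k$ matrix. Then $\mathcal H_0=\{v:v\mathbf 1=0\}$. Since $\tanh''=-2\tanh\cdot\tanh'$, two directions $v,v'$ are compatible exactly when $\tanh(\theta^\top\xi)\,\xi^\top vv'^\top\xi$ is a linear function of $\xi$ on the unit ball. By analyticity it is then linear on $\mathbb R^a$, and its growth at infinity forces $vv'^\top+v'v^\top=0$. The converse is clear.

Let $\Gamma=vN$, where the columns of $N$ form an orthonormal basis of $\mathbf 1^\perp$. Then $vv'^\top=\Gamma\Gamma'^\top$, and the argument for Model 2 gives $\mathcal H_2=\{0\}$. □

**Proof of Theorem 5.2.** Every admissible step is nearly tangent to a level set of the convex function $w$, and straight tangent steps increase $w$. The same effect makes the weight norm grow under weight normalization (Salimans & Kingma, 2016).

Consider a point $x=(u,z)$ with $w=w(x)>0$, and a step $\Delta=\sum_i\theta_i\nabla r_i(x)$ with $\theta_j=0$ for some $j$. Put

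$$\Lambda=\sum_i\theta_i,\qquad \bar a=\sum_i\theta_ia_i,\qquad s=1+\|u\|^2.$$

The $j$-th coordinate of $\bar a$ is $-\Lambda/M$, so $\|\bar a\|\ge|\Lambda|/M$. From equation 13,

$$\Delta=e^{-z}(\bar a,\,-\bar a^\top u)+\Lambda\phi'(w)\,(u,1).$$

The first term is orthogonal to $\nabla w=(u,1)$. Since $w$ is quadratic,

$$w(x+\Delta)=w+\Lambda\phi'(w)s+\tfrac12\big\|e^{-z}\bar a+\Lambda\phi'(w)u\big\|^2.\tag{21}$$

Let $\omega=\min\{w,1\}$ and $y=s|\Lambda|e^{-w}/M$. We have $\tanh w\le\omega$ and $\operatorname{sech}^2w\le2e^{-w}$, so

$$0\le\phi'(w)\le\frac{e^{-w}\omega^{\ell-1}}{4M}.$$

Also, $e^{-z}=e^{-w}e^{\|u\|^2/2}\ge e^{-w}s/2$ and $\|u\|\le s/2$. The norm in equation 21 is therefore at least $y/2-y/8=3y/8$. Minimizing over $y$ gives

$$w(x+\Delta)-w\ge-\tfrac14y\,\omega^{\ell-1}+\tfrac9{128}y^2\ge-\tfrac12\omega^{2\ell-2}.$$

Let $p=2\ell-3$ and $\omega_k=\min\{w(x_k),1\}$. We have shown by induction that $\omega_{k+1}\ge\omega_k(1-\omega_k^p/2)>0$. By convexity, $(1-t/2)^{-p}\le1+2^pt$ for $t\in[0,1]$. Hence

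$$\omega_{k+1}^{-p}\le\omega_k^{-p}+2^p,\qquad\text{so}\qquad\omega_k\ge(\omega_0^{-p}+2^pk)^{-1/p}.$$

Since $\sum_ia_i=0$, the residuals average to $\phi(w)$, and thus $F\ge\frac12\phi(w)^2$. Using $\tanh w\ge\omega/2$, we conclude that

$$F(x_k)\ge\frac{(\omega_0^{-p}+2^pk)^{-2\ell/p}}{2^{2\ell+1}(8M\ell)^2}.\qquad\square$$

**Remark A.1 (Depth of this example).** For $\ell=2$, the origin has $\mathcal H_0=\{(t\mathbf 1,z):t,z\in\mathbb R\}$. Averaging the compatibility condition over $i$ shows that $z=0$ on $\mathcal H_1$, so $n_1\le1$. The conditions $r_i\circ\gamma\equiv0$ are equivalent to $a_i^\top u\equiv0$ and $\phi(w)\equiv0$ along $\gamma$. They are preserved by the affine maps

$$(u,z)\mapsto\big(u+t\mathbf 1,\ z-t\mathbf 1^\top u-Mt^2/2\big).$$

Hence $(\mathbf 1,0)$ is a symmetry direction, $n_j=1$ for all $j\ge1$, and $m^*=1$.
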